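# Stochastic Annealing for Point Processes with a Bounded Number of Objects: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Van Lieshout's theorem that annealing by spatial birth-and-death processes converges in total variation to the uniform distribution on the posterior modes, uniformly in the initial state. The hypotheses are those of the original: the modes have positive reference measure, the posterior has hereditary support with a bounded number of objects, and at each temperature the total birth rates are bounded above and the total death rates below. The original cooling schedule is covered, with its constants. The proof rests on two lower bounds. The first holds because unnormalized posterior measures decrease on cooling, and it replaces the summability condition. The second comes from a differential inequality for the number of objects, and it replaces the coupling arguments.

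*AMS Mathematics Subject Classification:* 60J27, 60G55, 60D05, 62F15.

*Keywords & Phrases:* contraction coefficient, Doeblin minorization, monotone invariant measures, posterior mode, spatial birth-and-death process, stochastic annealing.

## Introduction

In [8], Van Lieshout proposed to recognize objects in a noisy image by running spatial birth-and-death processes at decreasing temperatures. The main result of that paper is that, under an explicit schedule and the hypotheses listed in section 1 below, the law of the process tends in total variation to the uniform distribution on the posterior modes.

The proof in [8] follows the classical scheme for inhomogeneous chains [5, 14]. It establishes a limit theorem under a summability condition (C) on the equilibrium distributions and a contraction condition (D), and then verifies both. The equilibria come from Preston's existence and ergodic theorems [12]. Condition (D) comes from a bound of Møller [10], which extends work of Lotwick and Silverman [9]. There the process is compared with a birth-and-death process on the integers, and two copies are coupled when both are empty. Recent treatments of such bounds still use these couplings [6, 7].

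We work with lower bounds instead. A process started in equilibrium dominates a fixed multiple of the target distribution for ever after, however it is cooled, so (C) need not be considered. For (D), the forward equation of a single copy bounds the probability of being empty at a given time, and it yields the constant used in [8]. No coupling, comparison process or ergodic theorem is needed, and discrete and continuous object spaces are treated together.

Both steps have antecedents. At a fixed temperature, the persistence of a lower bound is the familiar monotonicity of separation distance [1]. Increasing sequences of unnormalized invariant measures are used by Dembo, Huang and Zheng [2] and by Moumeni [11], together with functional inequalities, to obtain heat kernel and merging estimates. The decrease of the unnormalized posterior appears in [8, Lemma 9], as a step towards (C). Minorization at the empty configuration is Doeblin's method, used for discrete time samplers by Geyer and Møller [4]. Taking partial sums in the forward equations is a standard device for processes on the integers; see for instance Zeifman [15].

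Section 1 fixes the setting. Section 2 proves the first lower bound and section 3 the second. They are combined in section 4, and section 5 comments on the hypotheses. Numbered statements of [8] refer to the 1993 report.

## 1 Preliminaries

This section describes the model and lists the assumptions.

### 1.1 Notation

The object space $U$ is either a bounded Borel subset of $\mathbb R^d$ with Lebesgue measure $\nu$, or a finite set with counting measure $\nu$. Let $\Omega$ be the space of finite subsets $\mathbf x$ of $U$, and write $|\mathbf x|$ for the number of objects in $\mathbf x$. Define a finite measure $m$ on $\Omega$ by

$$\int G\,dm=\sum_{j\ge0}\frac1{j!}\int_{u_1,\dots,u_j\text{ distinct}}G(\{u_1,\dots,u_j\})\,\nu(du_1)\cdots\nu(du_j).$$

This is counting measure in the discrete case and a multiple of the Poisson law in the continuous case. Comparing the two series term by term shows that, for measurable $G\ge0$,

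$$\int\!\!\int_{U\setminus\mathbf x}G(\mathbf x,u)\,\nu(du)\,m(d\mathbf x)=\int\sum_{u\in\mathbf z}G(\mathbf z\setminus\{u\},u)\,m(d\mathbf z).\tag{1}$$

### 1.2 The posterior distribution

For a fixed image $\mathbf y$, likelihood $f$ and prior density $p$, put $w(\mathbf x)=f(\mathbf y\mid\mathbf x)\,p(\mathbf x)$. The state space is $\mathcal K=\{w>0\}$, and $\mathcal M$ is the set of global maximizers of $w$. We assume the following.

**(A1)** $m(\mathcal M)>0$.

**(A2)** $\mathcal K$ is hereditary (closed under taking subsets), and $N=\max\{|\mathbf x|:\mathbf x\in\mathcal K\}$ is finite.

We exclude the trivial case $N=0$ and rescale $w$ so that its maximum is $1$. The uniform distribution on the modes is $m(\cdot\cap\mathcal M)/m(\mathcal M)$.

### 1.3 Spatial birth-and-death processes

Fix $k\in[0,1]$ and a temperature $H>0$. For $u\notin\mathbf x$ with $\mathbf x\cup\{u\}\in\mathcal K$, set

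$$b_H(\mathbf x,u)=\left(\frac{w(\mathbf x\cup\{u\})}{w(\mathbf x)}\right)^{k/H},\qquad D_H(\mathbf x,u)=\left(\frac{w(\mathbf x\cup\{u\})}{w(\mathbf x)}\right)^{(k-1)/H}.\tag{2}$$

Otherwise both are zero. The object $u$ is added to $\mathbf x$ at rate $b_H(\mathbf x,u)\,\nu(du)$ and deleted from $\mathbf x\cup\{u\}$ at rate $D_H(\mathbf x,u)$. Write $B_H(\mathbf x)$ and $D_H(\mathbf x)$ for the total birth and death rates in state $\mathbf x$. For $0\le j\le N$ let

$$\kappa_j=\sup_{\mathbf x\in\mathcal K,\ |\mathbf x|=j}B_H(\mathbf x),\qquad\delta_j=\inf_{\mathbf x\in\mathcal K,\ |\mathbf x|=j}D_H(\mathbf x).$$

**(A3)** At each temperature used, $\kappa_{j-1}<\infty$ and $\delta_j>0$ for $1\le j\le N$.

These assumptions hold in the setting of [8, section 6]. Condition (A1) is the hypothesis of Lemma 9 there. The bound on the number of objects is the one under which the schedule is derived (see section 5.1). The prior has hereditary support, with $p(\mathbf x\cup\{u\})/p(\mathbf x)$ bounded. The likelihood is positive and depends on $\mathbf x$ only through a subset of a finite pixel lattice, so it takes finitely many values. Hence $\mathcal K$ is hereditary and the ratio in (2) is bounded above, which gives (A3).

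## 2 Convergence of inhomogeneous Markov processes

Here the state space is an arbitrary measurable space $(\mathcal S,\mathcal A)$.

### 2.1 Definitions

For probability measures put $\|\mu-\mu'\|=\sup_A(\mu(A)-\mu'(A))$; taking complements shows that this is the total variation distance. Dobrushin's coefficient [3] of a transition kernel $P$ is $c(P)=\sup_{x,z}\|P(x,\cdot)-P(z,\cdot)\|\le1$. It satisfies

$$\|\mu P-\mu'P\|\le c(P)\,\|\mu-\mu'\|,\qquad c(PP')\le c(P)\,c(P').\tag{3}$$

Indeed, $g=P(\cdot,A)$ takes its values in an interval $I$ of length $c(P)$, and $\mu P(A)-\mu'P(A)=\int_I(\mu-\mu')\{g>v\}\,dv$. This gives the first inequality, which implies the second.

Let $0=t_1\le t_2\le\cdots$ tend to infinity. Consider a process that follows a transition semigroup $(Q^n_s)_{s\ge0}$ during *stage* $n$, the interval $[t_n,t_{n+1}]$. Write $P_{st}$ for its transition kernel from time $s$ to time $t$. The Dobrushin condition is

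$$c(P_{st})\to0\quad(t\to\infty)\qquad\text{for every }s\ge0.\tag{D}$$

### 2.2 Limit theorems

**Theorem 1** *Suppose that $Q^n$ has a finite invariant measure $\lambda_n$, and that $\lambda_n(A)\downarrow\lambda(A)$ for all $A\in\mathcal A$, where $\lambda$ is a nonzero measure. Put $\pi=\lambda/\lambda(\mathcal S)$. Then for every initial distribution $\rho$, every $r$ and every $t\ge t_r$,*

$$\|\rho P_{0t}-\pi\|\le c(P_{t_rt})+1-\frac{\lambda(\mathcal S)}{\lambda_r(\mathcal S)}.\tag{4}$$

*In particular, under (D), $\rho P_{0t}\to\pi$ in total variation, uniformly in $\rho$.*

**Proof:** If a measure $\eta$ satisfies $\eta\ge\lambda_n$, then

$$\eta Q^n_s\ \ge\ \lambda_nQ^n_s\ =\ \lambda_n\ \ge\ \lambda_{n+1}.$$

Applying this stage by stage gives $\lambda_rP_{t_rt}\ge\lambda$. With $\mu_r=\lambda_r/\lambda_r(\mathcal S)$ and $\theta=\lambda(\mathcal S)/\lambda_r(\mathcal S)$, this reads $\mu_rP_{t_rt}\ge\theta\pi$. Hence $\|\pi-\mu_rP_{t_rt}\|\le1-\theta$. By (3), $\|\rho P_{0t}-\mu_rP_{t_rt}\|\le c(P_{t_rt})$, and (4) follows. For the last assertion let $t\to\infty$ and then $r\to\infty$. □

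Only Theorem 1 is used for annealing. For completeness we also prove the general limit theorem [8, Theorem 4], of which [8, Theorem 3] is the finite case. The argument is the classical one in compact form.

**Theorem 2** *Suppose that $Q^n$ has an invariant probability measure $\mu_n$, that (D) holds, and that*

$$\sum_n\|\mu_n-\mu_{n+1}\|<\infty.\tag{C}$$

*Then $\mu_\infty=\lim\mu_n$ exists and $\rho P_{0t}\to\mu_\infty$ in total variation, uniformly in $\rho$.*

**Proof:** The sequence $(\mu_n)$ is Cauchy, so it converges. The distance from $\mu_rP_{t_rt}$ to the invariant measure of the current stage is zero at the start of stage $r$. By (3) it does not increase within a stage. On passing from stage $n$ to stage $n+1$ it increases by at most $\|\mu_n-\mu_{n+1}\|$. Therefore, for $t\ge t_r$,

$$\|\rho P_{0t}-\mu_\infty\|\le c(P_{t_rt})+\sum_{n\ge r}\|\mu_n-\mu_{n+1}\|.$$

Let $t\to\infty$ and then $r\to\infty$. □

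## 3 Birth-and-death processes at a fixed temperature

In this section $H$ is fixed and (A1)–(A3) are in force. We identify an invariant measure and bound the probability of the empty configuration.

### 3.1 Construction

Let $R(\mathbf x,d\mathbf z)$ be the rate kernel on $\mathcal K$ given by (2), and let $q(\mathbf x)=R(\mathbf x,\mathcal K)<\infty$. Build the jump process $(X_t)$ from exponential holding times in the usual way. We use the standard formula for its mean jump counts: up to a possible explosion, the expected number of jumps from $A$ to $A'$ during $[0,t]$ is

$$\int_0^t\mathbb E\,[R(X_s,A');\,X_s\in A]\,ds.\tag{5}$$

The next lemma is the detailed balance principle of [12, 13], which has a direct proof in our setting.

**Lemma 3** *The process makes a finite expected number of jumps in any bounded time interval. Its semigroup $(Q_t)$ leaves the finite measure $\lambda_H=w^{1/H}m$ invariant.*

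**Proof:** By (5) the expected number of births up to time $t$ is at most $t\max_j\kappa_j$. Deaths outnumber births by at most $N$. This proves the first claim and excludes explosion.

By (2), $w(\mathbf x)^{1/H}b_H(\mathbf x,u)=w(\mathbf x\cup\{u\})^{1/H}D_H(\mathbf x,u)$. Together with (1), this says that $\lambda_H(d\mathbf x)R(\mathbf x,d\mathbf z)$ is symmetric. Under the initial measure $\lambda_H$, the paths with exactly $i$ jumps in $[0,t]$ and successive states $\mathbf x_0,\dots,\mathbf x_i$ have weight

$$\lambda_H(d\mathbf x_0)R(\mathbf x_0,d\mathbf x_1)\cdots R(\mathbf x_{i-1},d\mathbf x_i)\int_{\substack{s_0+\dots+s_i=t\\ s_0,\dots,s_i\ge0}}e^{-\sum_ls_lq(\mathbf x_l)}\,ds_0\cdots ds_{i-1}.$$

Applying the symmetry $i$ times shows that this weight is unchanged when the order of the states is reversed. Summing over $i$, we find that $\lambda_H(d\mathbf x)Q_t(\mathbf x,d\mathbf z)$ is symmetric. Its two marginals, $\lambda_H$ and $\lambda_HQ_t$, are therefore equal. □

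### 3.2 The empty configuration

**Lemma 4** *For $1\le j\le N$ choose real numbers with $0<d_j\le\delta_j$ and $a_j\ge d_j+\kappa_{j-1}$. Then for all $h>0$ and $\mathbf x\in\mathcal K$,*

$$Q_h(\mathbf x,\{\emptyset\})\ \ge\ \varepsilon:=\prod_{j=1}^N\frac{d_j}{a_j}\left(1-e^{-a_jh/N}\right).$$

*Consequently $c(Q_t)\le(1-\varepsilon)^{\lfloor t/h\rfloor}$ for all $t\ge0$.*

**Proof:** Start at $\mathbf x$ and put $F_j(t)=\mathbb P(|X_t|\le j)$. The set $\{|\mathbf z|\le j-1\}$ is entered only by a death from size $j$, and left only by a birth from size $j-1$. Both jump counts have finite mean. By (5), $F_{j-1}$ is therefore locally absolutely continuous, and almost everywhere

$$\begin{aligned}F_{j-1}'(t)&=\mathbb E\,[D_H(X_t);\,|X_t|=j]-\mathbb E\,[B_H(X_t);\,|X_t|=j-1]\\&\ge d_j\,(F_j(t)-F_{j-1}(t))-\kappa_{j-1}F_{j-1}(t)\\&\ge d_jF_j(t)-a_jF_{j-1}(t).\end{aligned}\tag{6}$$

That is, $(e^{a_jt}F_{j-1})'\ge d_je^{a_jt}F_j$. Integrating over $[t-h/N,\,t]$ gives, for every $s\ge0$,

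$$\inf_{t\ge s+h/N}F_{j-1}(t)\ \ge\ \frac{d_j}{a_j}\left(1-e^{-a_jh/N}\right)\inf_{t\ge s}F_j(t).$$

Since $F_N\equiv1$, applying this for $j=N,\dots,1$ yields $F_0(h)\ge\varepsilon$.

It follows that $Q_h(\cdot,A)$ takes values in $[\varepsilon,1]$ if $\emptyset\in A$, and in $[0,1-\varepsilon]$ otherwise. So $c(Q_h)\le1-\varepsilon$, and (3) completes the proof. □

## 4 Stochastic annealing

We now lower the temperature and combine Theorem 1 with Lemmas 3 and 4.

### 4.1 The schedule

Let $H_n\downarrow0$. In stage $n$, run the process (2) at temperature $H_n$ for a time $\tau_n=t_{n+1}-t_n$, where $\sum\tau_n=\infty$. Let $\mu_n$ be the probability measure proportional to $w^{1/H_n}m$.

The schedule of [8, section 6.2] uses the following constants, evaluated at temperature $H_n$:

$$\tilde\delta_j=\min_{i+i'=j}(\delta_i+\delta_{i'}),\qquad\tilde\alpha_j=\tilde\delta_j+\max_{i+i'=j}(\kappa_i+\kappa_{i'}),$$

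$$K_n(h)=\min_{1\le l\le N}\ \prod_{j=1}^l\frac{\tilde\delta_j}{\tilde\alpha_j}\left(1-e^{-\tilde\alpha_jh/l}\right).$$

For a chosen $h>0$ and $n\ge2$, it requires $(1-K_n(h))^{\tau_n/h-1}\le\frac12(1-\frac1n)$. We need only that, for some numbers $h_n>0$,

$$(1-K_n(h_n))^{\tau_n/h_n-1}\le\tfrac12\qquad(n\ge2).\tag{7}$$

### 4.2 Convergence

**Theorem 5** *Assume (A1)–(A3), and let $\pi$ be the uniform distribution on $\mathcal M$.*

*(i) For every schedule satisfying (D), $\rho P_{0t}\to\pi$ in total variation, uniformly over initial distributions $\rho$ on $\mathcal K$.*

*(ii) Every schedule satisfying (7), in particular that of [8], satisfies (D). In this case*

$$\|\rho P_{0t}-\pi\|\le2^{-(n-r)}+\mu_r(\mathcal K\setminus\mathcal M)\qquad(2\le r\le n,\ t\ge t_n).$$

**Proof:** By Lemma 3, $\lambda_n=w^{1/H_n}m$ is invariant in stage $n$. We have $0\le w\le1$, with $w=1$ exactly on $\mathcal M$. So $\lambda_n$ decreases to $\lambda=m(\cdot\cap\mathcal M)$, which is nonzero by (A1). Theorem 1 gives (i).

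Since $\delta_0=0$, we have $0<\tilde\delta_j\le\delta_j$ for $1\le j\le N$. Also $\tilde\alpha_j\ge\tilde\delta_j+\kappa_{j-1}$. Thus Lemma 4 applies with $d_j=\tilde\delta_j$, $a_j=\tilde\alpha_j$ and $h=h_n$. Its constant $\varepsilon$ is the term $l=N$ in the minimum defining $K_n(h_n)$, so $\varepsilon\ge K_n(h_n)$. By (7), $c(P_{t_nt_{n+1}})\le\frac12$ for $n\ge2$.

Now (3) gives $c(P_{st})\le2^{-(n-r)}$ whenever $2\le r\le n$, $s\le t_r$ and $t\ge t_n$. This proves (D). The error bound is (4), because $\lambda(\mathcal K)/\lambda_r(\mathcal K)=\mu_r(\mathcal M)$. □

### 4.3 Remarks and extensions

1. For finite $U$ and $k=\frac12$, [8, section 6.3] also lets objects move. A move replaces $\mathbf x$ by a configuration $\mathbf z\in\mathcal K$ of the same size at rate $(w(\mathbf z)/w(\mathbf x))^{1/(2H)}$. As detailed balance requires, a move is permitted exactly when its reverse is. These rates are bounded and keep $\lambda_H(d\mathbf x)R(\mathbf x,d\mathbf z)$ symmetric, so Lemma 3 still holds. Moves do not appear in (6), so Theorem 5 holds with the same schedule. The schedule of [8] for this case adds the move rates to $\tilde\alpha_j$. It is covered too, since Lemma 4 allows any larger $a_j$.

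2. The hypothesis of Theorem 1 implies (C). With $Z_n=\lambda_n(\mathcal S)$ we have $\mu_n\ge(Z_{n+1}/Z_n)\mu_{n+1}$. Hence $\|\mu_n-\mu_{n+1}\|\le(Z_n-Z_{n+1})/\lambda(\mathcal S)$, which is summable. So Theorem 1 is not more general than Theorem 2. Its advantages are that no series has to be considered, and that the last term of (4) is just the distance from $\mu_r$ to $\pi$ in the annealing case.

## 5 Discussion

We end with an example concerning the bound on the number of objects, and with some comments on scope.

### 5.1 Example

In [8] the minimum defining $K_n$ runs over $l\le n_0$. The proof in the appendix of [8] takes $n_0$ to be a bound on the number of objects, and we have followed that reading. Taking $n_0>N$ can only decrease $K_n$ and lengthen the stages, so that choice is covered by (7).

The statement of [8, Theorem 10] asks only that $\kappa_j=0$ for $j>n_0$. Read literally, this would admit $n_0=N-1$, for which the schedule can fail. Let $U$ have two points, and let $w$ be proportional to $3,1,2$ on configurations of size $0,1,2$ respectively. Take $k=0$ and $H_n=1/n$. Then

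$$\kappa_0=2,\qquad\kappa_1=1,\qquad\kappa_2=0,\qquad\delta_1=3^n.$$

With $n_0=1$ the constant would be at least $\frac12(1-e^{-6h})$ in every stage, which permits bounded $\tau_n$. But in stage $n$ the full configuration is left at rate $2^{1-n}$. Started there, the process would stay for ever with positive probability, although the only mode is $\emptyset$. Hence the reading of the appendix is the one required.

### 5.2 Concluding remarks

A pair of coupled processes can hold $2N$ objects, so the coupling argument leads naturally to a minimum over $l\le2N$. Lemma 4 follows a single process and justifies the minimum over $l\le N$ directly.

The bound on the number of objects is automatic for finite $U$, and it holds for hard core priors on bounded regions. As in [8], no schedule is given here for priors that allow arbitrarily many objects. Theorems 1 and 2 do not use this bound.
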